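# Super-Resolution by Allen–Cahn Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ solve the stochastic Allen–Cahn equation on an interval, started at zero and driven by spatially smooth noise. We ask how much of its phase pattern is known to the diffusion bridge that arises from conditioning on $k$ Fourier coefficients of $X_T$. We work with observations generated by the model, in the regime where the reaction rate $\zeta$ tends to infinity and the diffusivity is at most a negative power of $\zeta$. The answer depends on the number $n$ of interfaces. If $n<k$, the bridge locates every interface to accuracy $\zeta^{-1/2}$, including those of domains too narrow to appear in the observed partial sum. If $n=k$, it reproduces the pattern with probability strictly between zero and one, and if $n>k$, with probability zero. The likelihood ratio of the bridge to the guided process is of exact order $\zeta^{\min(n,k)/2}$, which is also the number of independent guided proposals needed to sample the bridge. We construct a different proposal, based on a convex programme in $k$ variables, whose likelihood ratio stays bounded in probability.

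**Keywords:** Guided process; Importance sampling; Markov moment problem; Sharp interface limit; SPDE bridge; Stochastic Allen–Cahn equation

## 1 Introduction

Consider the stochastic Allen–Cahn equation

$$dX_t=\big[\eta AX_t+\zeta f(X_t)\big]\,dt+Q^{1/2}\,dW_t,\qquad X_0=0,\qquad f(x)=x-x^3, \tag{1}$$

on $H=L^2([0,\pi])$. Here $A$ is the Dirichlet Laplacian, with eigenfunctions $e_j(\xi)=\sqrt{2/\pi}\,\sin(j\xi)$, and $W$ is a cylindrical Wiener process. Suppose we observe $Y=P_kX_T=(\langle X_T,e_j\rangle)_{j\le k}$. The process conditioned on $Y=y$ is called the *infinite-dimensional diffusion bridge*.

Pieper-Sethmacher, van der Meulen and van der Vaart (2025), henceforth [PMV], sample such bridges by reweighting a *guided process*. The method goes back to Delyon and Hu (2006), Schauer et al. (2017) and Bierkens et al. (2020), and is extended to filtering and smoothing in Pieper-Sethmacher, Avitabile and van der Meulen (2025). In their numerical study of (1), the authors of [PMV] report in passing that the mean of the bridge samples contains a phase domain that is not represented in the data, whereas the guided process misses it.

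We take this observation as a question. *When does a bridge know more about the phase pattern than the data display, and how many guided proposals does it take to find this out?*

Three bodies of work are close to this question.

- The classical Markov moment problem shows that a function with values $\pm1$ and few sign changes is determined by few moments (Krein and Nudelman, 1977). Mao (2012) uses this principle to reconstruct binary signals from Fourier data.
- Bayesian level set methods put the sign of a Gaussian field as a prior on such functions (Iglesias et al., 2016; Dunbar et al., 2020).
- Signs of Gaussian fields arise dynamically when phases separate from an unstable state (De Masi et al., 1994; Hairer et al., 2023). The subsequent motion of one-dimensional interfaces is studied by Funaki (1995).

These results do not determine the bridge. A limit theorem for $X_T$ does not pass to conditional laws given an exact observation, because small fluctuations of $Y$ could carry information that is lost in the limit. We are not aware of earlier results on the resolution of SPDE bridges, or on the cost of guided proposals in a sharp interface limit.

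### 1.1 Contribution

We let $\zeta\to\infty$ under Assumption 2.1, which requires smooth noise and $\eta\le\zeta^{-\beta}$ for some $\beta>0$. The observation is distributed according to the model. The final state is then close to the sign of a Gaussian field, with a random number $n$ of interfaces.

Theorem 3.2 approximates the bridge in total variation on path space. It shows that observing $P_kX_T$ exactly amounts to observing the coefficients of the pattern with independent Gaussian noise of size $1/(2\sqrt\zeta)$. Theorem 3.3 gives the limit of the bridge and the three regimes $n<k$, $n=k$ and $n>k$.

Theorem 3.4 shows that the likelihood ratio of the bridge to the guided process has order $\zeta^{(n\wedge k)/2}$. In Section 4 we give an asymptotically exact sampler for which any diverging number of proposals suffices.

### 1.2 Outline

Section 2 contains the preliminaries and Section 3 the main results. The sampler is presented in Section 4 and an example in Section 5. The proofs are in Sections 6 to 8.

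### 1.3 Frequently used notation

We write $\mathbf e=(e_1,\dots,e_k)^\top$ and identify functions on $[0,\pi]$ with their odd $2\pi$-periodic extensions. The total variation distance is $\|P-P'\|=\sup_E|P(E)-P'(E)|$. The ratio $dP/dP'\in[0,\infty]$ is the quotient of the densities with respect to $P+P'$, so it is defined without absolute continuity.

Limits are taken as $\zeta\to\infty$, and constants $C$ do not depend on $\zeta$. We write $\mathcal U\asymp_{\mathbb P}\mathcal V$ if both $\mathcal U/\mathcal V$ and $\mathcal V/\mathcal U$ are $O_{\mathbb P}(1)$. Throughout,

$$\tau=T-t,\qquad \varepsilon=\frac1{2\sqrt\zeta},\qquad t_\zeta=T-\frac{\log\zeta}{\zeta}.$$

## 2 Preliminaries

### 2.1 The bridge and the guided process

The following is a standing assumption.

**Assumption 2.1.**

1. $T>0$, $k\ge1$ and $Q$ are fixed.
2. $Qe_j=q_je_j$, with all $q_j>0$ and $\sum_j j^6q_j<\infty$.
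3. $0<\eta\le\zeta^{-\beta}$ for a fixed $\beta\in(0,1]$.

Then $B=Q^{1/2}W$ is a Brownian motion in the Sobolev space $H^3\subset C^2$. Since $f'\le1$, Equation (1) and its modifications below have unique global solutions by the theory of monotone equations (Liu and Röckner, 2015). Put $\Sigma=\operatorname{diag}(q_1,\dots,q_k)$ and let $\varphi$ be the density of $\mathcal N(0,\Sigma)$.

Let $\mathcal L^\star_y$ be the conditional law of $X$ given $Y=y$. An Ornstein–Uhlenbeck process with damping $\lambda$, conditioned to end at $y$, acquires the additional drift

$$D_\lambda(\tau;y,x)=\frac{\lambda\,(y-e^{-\lambda\tau}x)}{\sinh(\lambda\tau)}.$$

Both $z/\sinh z$ and $ze^{-z}/\sinh z$ lie in $[1-\min(z,1),1]$ for $z>0$. Hence

$$\Big|D_\lambda(\tau;y,x)-\frac{y-x}{\tau}\Big|\le\min(\lambda,\tau^{-1})\,(|y|+|x|). \tag{2}$$

The guided process of [PMV] is obtained by adding $D_{\eta j^2}(\tau;y_j,\langle X_t,e_j\rangle)$ to the drift of the $j$-th coordinate of (1), for each $j\le k$. We denote this vector of drifts by $\mathcal G^y_t$ and the law of the guided process by $\mathcal L^\circ_y$. Laws are compared with $\mathcal L^\circ_y$ on $C([0,T);H)$.

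### 2.2 The seed and its pattern

Define the *seed*

$$\Gamma=c_\zeta\int_0^{T/2}e^{-\zeta t}\,dB_t,\qquad c_\zeta=\Big(\frac{2\zeta}{1-e^{-\zeta T}}\Big)^{1/2}.$$

Its law is $\mu=\mathcal N(0,Q)$ for every $\zeta$. Equation (1) expresses $B$ through $X$, so $\Gamma$ is a function of the path of $X$ on $[0,T/2]$. We decompose a function as $\gamma=a\cdot\mathbf e+\gamma^\perp$ with $a=P_k\gamma$. Under $\mu$ the two parts are independent, with laws $\mathcal N(0,\Sigma)$ and $\mu^\perp$. As all $q_j>0$, both $\mu$ and $\mu^\perp$ charge every $C^1$-neighbourhood of a sine polynomial in the corresponding modes.

Call $\gamma\in C^1$ *regular* if all its zeros in $[0,\pi]$, including the endpoints, are simple. This is an open condition in $C^1$. The seed is almost surely regular. Indeed, $\Gamma'(0)$ and $\Gamma'(\pi)$ are nondegenerate Gaussian variables. A multiple interior zero requires $-a_1$ to be a critical value of $(\Gamma-a_1e_1)/e_1$, which has probability zero by Sard's theorem.

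A *pattern* is a function on $(0,\pi)$ with values $\pm1$ and finitely many sign changes, called *interfaces*. We put $M(\gamma)=P_k\operatorname{sign}\gamma$ and

$$\chi=\operatorname{sign}\Gamma,\qquad M=M(\Gamma),\qquad n=\text{number of interfaces of }\chi.$$

The span of $e_1,\dots,e_k$ consists of the functions $\sin\xi\cdot P(\cos\xi)$ with $P$ a polynomial of degree less than $k$. Hence the vectors $\mathbf e(\xi_i)$ at up to $k$ distinct interior points are linearly independent. The next lemma is classical (Krein and Nudelman, 1977).

**Lemma 2.2.**

1. *A pattern $\chi_1$ with fewer than $k$ interfaces is the only function $x$ with $|x|\le1$ and $P_kx=P_k\chi_1$. In particular, $n\wedge k$ is a function of $M$.*
2. *A pattern with exactly $k$ interfaces is determined, among such patterns, by its first $k$ coefficients and its sign near $0$.*

*Proof.* For (1), choose $p$ in the span of $e_1,\dots,e_k$ with $\operatorname{sign}p=\chi_1$. Then $p(\chi_1-x)\ge0$ has integral zero, so $x=\chi_1$.

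For (2), label two such patterns so that $\chi_1=\chi_2$ up to the first interface $\xi_1$ of $\chi_1$. Choose $p$ in the span with $\operatorname{sign}p=\chi_1$ on $(\xi_1,\pi)$. Again $p(\chi_1-\chi_2)\ge0$ has integral zero. ∎

**Lemma 2.3.** *For fixed $\gamma^\perp$, the function $\Lambda(a)=\|a\cdot\mathbf e+\gamma^\perp\|_{L^1}$ is convex. If $\gamma=a\cdot\mathbf e+\gamma^\perp$ has finitely many zeros, then $\nabla\Lambda(a)=M(\gamma)$. If $\gamma$ is regular with interior zeros $\xi_1,\dots,\xi_m$, then $\Lambda$ is $C^2$ near $a$, with Hessian*

$$J(\gamma)=2\sum_{i=1}^m\frac{\mathbf e(\xi_i)\mathbf e(\xi_i)^\top}{|\gamma'(\xi_i)|},\qquad \operatorname{rank}J(\gamma)=m\wedge k.$$

*Proof.* The gradient follows by dominated convergence. For the Hessian, use $\partial M/\partial\xi_i=-2\operatorname{sign}(\gamma'(\xi_i))\,\mathbf e(\xi_i)$ and $\nabla_a\xi_i=-\mathbf e(\xi_i)/\gamma'(\xi_i)$. ∎

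## 3 Main results

### 3.1 Reduction to a static problem

The seed determines the phases. Let $O_t=\int_0^te^{-2\zeta(t-t')}\,dB_{t'}$.

**Proposition 3.1.** *Under Assumption 2.1, $\sup_{t\le T}\|X_t\|_\infty\le2$ with probability tending to one, and*

$$\sup_{T/2\le t\le T}\Big(\|X_t-\chi-O_t\|_{L^1}+\|X_t-\chi\|_{L^2}^2\Big)=O_{\mathbb P}\big(\zeta^{-1/2-\beta/4}\big).$$

Consider now the static model $Y=M(\Gamma)+\varepsilon b$, where $b\sim\mathcal N(0,\Sigma)$ is independent of $\Gamma$. The posterior of the seed is

$$\mu_y(d\gamma)=\frac{\varepsilon^{-k}\varphi\big((y-M(\gamma))/\varepsilon\big)}{\tilde h(y)}\,\mu(d\gamma), \tag{3}$$

where $\tilde h$ is the density of $Y$ in this model. Given $\gamma$ and $y$, let $K_{\gamma,y}$ be the law of the path constructed in two stages.

**(a)** On $[0,t_\zeta]$, solve (1) with the noise conditioned on $\Gamma=\gamma$. That is, replace $B_t$ by
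$$B_t+c_\zeta\zeta^{-1}\big(1-e^{-\zeta(t\wedge T/2)}\big)(\gamma-\Gamma).$$

**(b)** On $[t_\zeta,T]$, let $Z_t=P_kX_t-M(\gamma)$ be the bridge of
$$dZ_t=-2\zeta Z_t\,dt+P_k\,dB_t \tag{4}$$
from its current value to $y-M(\gamma)$. The coordinates $j>k$ continue to solve their equations in (1).

Put $\tilde{\mathcal L}_y=\int K_{\gamma,y}\,\mu_y(d\gamma)$.

**Theorem 3.2.** *Under Assumption 2.1, $\ \mathbb E\,\|\mathcal L^\star_Y-\tilde{\mathcal L}_Y\|\to0$.*

### 3.2 The resolution of the bridge

Let $X^\star$ be drawn from $\mathcal L^\star_Y$, independently of $X$ given $Y$. Thus $X$ generates the data and $X^\star$ is the output of a perfect bridge sampler. Let $\nu_M$ be the conditional law of $\chi$ given $M$, and let $\chi'$ be drawn from $\nu_M$, independently of $\Gamma$ given $M$.

**Theorem 3.3.** *Under Assumption 2.1, $(\Gamma,X_T,X_T^\star)$ converges in law to $(\Gamma,\chi,\chi')$ in $H^{\times3}$. Moreover:*

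1. *On $\{n<k\}$, we have $\chi'=\chi$ almost surely and $\|X^\star_T-X_T\|_{L^1}=O_{\mathbb P}(\zeta^{-1/2})$.*
2. *On $\{n\ge k\}$, the law $\nu_M$ almost surely has exactly two atoms. They are the two patterns with $k$ interfaces and coefficients $M$.*

*Consequently, almost surely,*

$$\mathbb P(\chi'=\chi\mid\Gamma)\ \begin{cases}=1,&n<k,\\ \in(0,1),&n=k,\\ =0,&n>k.\end{cases}$$

The threshold involves only the number of interfaces and not their separation. Each of the three cases has positive probability.

### 3.3 The cost of the guided process

Given $Y$, the path $X$ is a sample of the bridge. Hence

$$\Phi^\circ=\frac{d\mathcal L^\star_Y}{d\mathcal L^\circ_Y}(X)$$

is the normalised importance weight of a typical bridge path.

**Theorem 3.4.** *Under Assumption 2.1, $\ \Phi^\circ\asymp_{\mathbb P}\zeta^{(n\wedge k)/2}$.*

The proof shows that this is also the order of the likelihood ratio between the posterior (3) and the prior $\mu$. Up to bounded factors, guiding therefore gives no help in finding the pattern. Informally, the phases are selected in a time of order $1/\zeta$, during which the guiding drift is negligible compared with the noise.

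### 3.4 Remarks on assumptions

The smoothness of the noise makes the number of interfaces finite and is used in the comparison arguments. It holds for the Matérn eigenvalues of [PMV] when $\nu>3$. Their experiment has $\nu=1$ and $\zeta=10$, so it motivates our theorems but is not covered by them.

The exponent $\beta$ may be arbitrarily small. Its role is to keep the displacement of the interfaces below the noise level $\varepsilon$. All statements concern observations drawn from the model, and none is uniform in $y$. The proofs do not use the absolute continuity theorem of [PMV], which requires a bounded nonlinearity.

## 4 A sampler that needs a bounded number of proposals

By Theorem 3.2, the data should act on the seed. Lemma 2.3 allows this to be done by convex optimisation. We use the randomize-then-optimize principle (Bardsley et al., 2014; Oliver, 2017), with an $L^1$ objective in place of the usual least squares.

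**Algorithm 1.** *Input:* an observation $y$ and a number of proposals $N$.

1. Draw $\gamma^\perp\sim\mu^\perp$ and $u\sim\mathcal N(0,2\Sigma)$ independently.
2. Set $\gamma=a\cdot\mathbf e+\gamma^\perp$, where $a\in\mathbb R^k$ minimises the strongly convex function
$$\|a\cdot\mathbf e+\gamma^\perp\|_{L^1}-a\cdot y+\tfrac\varepsilon2|a-u|^2.$$
3. Give $\gamma$ weight zero if it is not regular, and otherwise the weight
$$w_y(\gamma)=\frac{\exp\big(-\frac14|\Sigma^{-1/2}(2a-u)|^2\big)}{\sqrt{\pi^k\det\Sigma}\ \det\big(J(\gamma)+\varepsilon I\big)}.$$
4. Repeat steps 1 to 3 independently $N$ times. Select one $\gamma$ with probability proportional to its weight, or arbitrarily if all weights vanish. Return a path from $K_{\gamma,y}$.

For regular $\gamma$ the minimiser satisfies $u=a+(M(\gamma)-y)/\varepsilon$, so the weight is a function of $\gamma$ and $y$. Let $\mu^\diamond_y$ be the law of $\gamma$ in step 2, and put $\mathcal L^\diamond_y=\int K_{\gamma,y}\,\mu_y^\diamond(d\gamma)$.

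**Theorem 4.1.** *Under Assumption 2.1, the identity $\tilde h(y)\,\mu_y=w_y\,\mu^\diamond_y$ holds for every $y$, and*

$$\frac{d\mathcal L^\star_Y}{d\mathcal L^\diamond_Y}(X)\asymp_{\mathbb P}1.$$

The *error* of a sampler is the total variation distance between $\mathcal L^\star_Y$ and the conditional law of its output given $Y$.

**Corollary 4.2.** *Let Assumption 2.1 hold, fix $0\le m\le k$, and let $N=N(\zeta)$. The following limits hold in probability.*

1. *If $N\zeta^{-m/2}\to0$, then on $\{n\wedge k=m\}$ the error of any procedure that returns one of $N$ independent guided paths tends to one.*
2. *If $N\zeta^{-m/2}\to\infty$, then on $\{n\wedge k=m\}$ the error of resampling $N$ independent guided paths with their exact weights tends to zero.*
3. *If $N\to\infty$, however slowly, the error of Algorithm 1 tends to zero.*

Part (1) applies to the Metropolis–Hastings sampler of [PMV] with independent proposals. It makes no claim about local Crank–Nicolson moves.

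## 5 Example

Let $k=3$. Consider the event that $\chi$ equals $-1$ on one interior interval of length less than $\alpha$ and $+1$ elsewhere. It has positive probability for every $\alpha>0$.

The third partial sum of the constant function $1$ is $\frac4\pi(\sin\xi+\frac13\sin3\xi)\ge\frac8{3\pi}\sin\xi$. The negative domain changes it by at most $C\alpha\sin\xi$. For small $\alpha$, the observed function $Y\cdot\mathbf e$ is therefore positive on $(0,\pi)$, except on a part of this event of vanishing probability. The data display a single phase.

Since $n=2<k$, a bridge sample nevertheless contains the negative domain, and approximates $X_T$ in $L^1$ to order $\zeta^{-1/2}$. Producing such a sample from independent guided proposals takes of order $\zeta$ draws.

If only two coefficients are observed, the limiting bridge returns the true pattern with positive probability. It also returns, with positive probability, a second pattern with two interfaces that is negative near both ends of the interval.

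## 6 Proofs of Proposition 3.1 and Theorem 3.2

### 6.1 Proof of Proposition 3.1

We use the generation and propagation scheme of Chen (1992), with a barrier of the type of Fife and McLeod (1977). For the cubic nonlinearity, the first-order effect of the noise on a front is an exact translation. This is what allows arbitrarily small $\beta$.

Set

$$\delta=\zeta^{-1/2+\beta/16},\qquad r=\zeta^{-1/2-\beta/4},\qquad \ell=(\eta/\zeta)^{1/2}.$$

Then $\ell\le r\le\delta$, $\ \delta^2\le r$, $\ r/\ell\ge\zeta^{\beta/4}$ and $\delta^3=o(r/c_\zeta)$. For $t\le T/2$, put $U_t=-\int_t^{T/2}e^{\zeta(t-t')}\,dB_{t'}$.

The path of $B$ is Hölder continuous in $C^2$ of every order $\alpha<1/2$. Integration by parts gives

$$O_t=e^{-2\zeta t}B_t+2\zeta\int_0^te^{-2\zeta(t-t')}(B_t-B_{t'})\,dt',$$

and a similar formula for $U$. Hence both processes are $O_{\mathbb P}(\zeta^{-\alpha})$ in $C^2$, uniformly in time. Also $2\zeta\int_0^tO\,dt'=B_t-O_t$.

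In the rest of this proof we use the time $s=\zeta t$. With probability tending to one, for all $s$ in the respective ranges,

$$\|O_s\|_{C^2}\le\delta,\qquad\|U_s\|_{C^2}\le\delta,\qquad\Big\|\int_0^sO\,ds'\Big\|_\infty\le\zeta^{\beta/16}. \tag{5}$$

We work on this event and take $\zeta$ large.

*Step 1: a uniform bound.* The function $V=X-O$ starts at zero and solves

$$\partial_sV=\ell^2V''+f(V)+3(1-V^2)O+\big[\ell^2O''-3VO^2-O^3\big]. \tag{6}$$

The bracket is at most $7\delta^2$ in absolute value when $|V|\le2$. The constants $\pm(1+5\delta^2)$ are thus a super- and a subsolution. It follows that $|V|\le1+5\delta^2$ and $|X|\le1+2\delta$.

*Step 2: generation of a phase.* Suppose that $\Gamma\ge r$ on $[\xi_0-r,\xi_0+r]$. The function $\tilde V=X-U$ solves

$$\partial_s\tilde V=\ell^2\tilde V''+\tilde V-(\tilde V+U)^3+\ell^2U'',\qquad\tilde V_0=\Gamma/c_\zeta.$$

Let $\dot v=v-(v+\delta)^3-\delta^3$ with $v(0)=r/c_\zeta$. Since $\delta^3=o(v(0))$, we have $\dot v\ge v/50$ when $v(0)\le v\le0.98$. Hence $0.98\le v(s_1)\le1$ at $s_1=100\log\zeta$.

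The difference $d=v-\tilde V$ is at most $3$, and is nonpositive on the interval at time zero. Where $d\ge0$, it satisfies $\partial_sd\le\ell^2d''+d$. The maximum principle gives

$$d\le3e^{2s}\,\frac{\cosh((\xi-\xi_0)/\ell)}{\cosh(r/\ell)}.$$

At $s=s_1$ the right-hand side tends to zero uniformly on $\mathcal I=[\xi_0-r/2,\xi_0+r/2]$. Therefore $V_{s_1}\ge0.95$ on $\mathcal I$.

*Step 3: persistence.* Put $g(s,x)=f(x)+3(1-x^2)O_s(\xi_0)$. By (5) and (6),

$$\partial_sV\ge\ell^2V''+g(s,V)-9\delta^2\quad\text{on }\mathcal I. \tag{7}$$

Let $\theta(z)=\tanh(z/\sqrt2)$, so that $\theta''=-f(\theta)$ and $\sqrt2\,\theta'=1-\theta^2$. For $s_1\le s\le\zeta T$, define

$$\omega(s)=0.05\,e^{-(s-s_1)}+10\delta^2,\qquad z_\pm=\frac{r/4\pm(\xi-\xi_0)}{\ell}+\int_{s_1}^s\big(3\sqrt2\,O_{s'}(\xi_0)-60\,\omega(s')\big)\,ds'.$$

The functions $\theta_\pm=\theta(z_\pm)$ satisfy exactly

$$(\partial_s-\ell^2\partial_\xi^2)\theta_\pm=g(s,\theta_\pm)-60\,\omega\,\theta'(z_\pm).$$

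The integral in $z_\pm$ is $O(\zeta^{\beta/8})=o(r/\ell)$. Hence $\max z_\pm\ge r/(8\ell)$, and one of $\theta_\pm$ differs from $1$ by less than any power of $1/\zeta$. Put $\bar\theta=\theta_++\theta_--1$. Since $g(s,1)=0$, we get $|g(s,\theta_+)+g(s,\theta_-)-g(s,\bar\theta)|\le\delta^2$. Using $-\dot\omega=\omega-10\delta^2$,

$$(\partial_s-\ell^2\partial_\xi^2)(\bar\theta-\omega)-g(s,\bar\theta-\omega)+9\delta^2\le\omega+g(s,\bar\theta)-g(s,\bar\theta-\omega)-60\,\omega\,\big(\theta'(z_+)+\theta'(z_-)\big).$$

If $|\bar\theta|\ge0.95$, then $\partial_xg\le-1$ on $[\bar\theta-\omega,\bar\theta]$. If $|\bar\theta|<0.95$, then $\partial_xg\le2$ there, and $\theta'(z_+)+\theta'(z_-)\ge1/20$. In both cases the right-hand side is nonpositive. So $\bar\theta-\omega$ is a subsolution of the equation for which $V$ is a supersolution by (7).

At time $s_1$ we have $\bar\theta-\omega\le0.95\le V$ on $\mathcal I$. At the endpoints of $\mathcal I$ we have $\min z_\pm\le-r/(8\ell)$, so $\bar\theta-\omega\le-1-9\delta^2\le V$. Comparison yields $V\ge\bar\theta-\omega$ on $\mathcal I$. At $\xi_0$ both $z_\pm$ exceed $r/(8\ell)$. Together with Step 1, this gives $|V_s(\xi_0)-1|\le C\delta^2$ for $\zeta T/2\le s\le\zeta T$.

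*Step 4: conclusion.* The same argument applies to $-X$. Thus $|X-O-\chi|\le C\delta^2$ during the second half of the time interval, outside the set

$$\{\xi:|\Gamma(\xi)|\le r(1+\|\Gamma'\|_\infty)\}.$$

This set has measure $O_{\mathbb P}(r)$ in $[0,\pi]$, because $\Gamma$ is regular and its law does not depend on $\zeta$. The claims follow from the uniform bound, $|O|\le\delta$ and $\delta^2\le r$. ∎

### 6.2 Proof of Theorem 3.2

For $t\ge T/2$, the process $Z_t=P_kX_t-M$ satisfies

$$dZ_t=(-2\zeta Z_t+\rho_t)\,dt+P_k\,dB_t,\qquad\rho_t=\eta P_kAX_t+\zeta P_k\big(f(X_t)+2(X_t-\chi)\big).$$

For $c=\pm1$ and $|x|\le2$ we have $|f(x)+2(x-c)|\le6(x-c)^2$. Proposition 3.1 therefore gives $\sup_t|\rho_t|=O_{\mathbb P}(\zeta r)$, and

$$\int_{t_\zeta}^T|\rho_t|^2\,dt=O_{\mathbb P}\big(\zeta^{-\beta/2}\log\zeta\big)=o_{\mathbb P}(1). \tag{8}$$

Let $\mathbb P^1$ be the law of the process that solves (1) up to $t_\zeta$ and then has $\rho$ removed, so that $Z$ solves (4). Fix $\alpha>0$, and let $\sigma$ be the first time at which $\int_{t_\zeta}^t|\Sigma^{-1/2}\rho|^2$ reaches $\alpha$.

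Remove $\rho$ on $[t_\zeta,\sigma\wedge T]$ by Girsanov's theorem. By Pinsker's inequality this changes the measure by at most $\sqrt\alpha/2$. By pathwise uniqueness, on $\{\sigma>T\}$ the path $X$ coincides with the solution of the modified equation driven by the new Wiener process. Hence

$$\|\mathbb P-\mathbb P^1\|\le\sqrt\alpha/2+\mathbb P(\sigma\le T),$$

and (8) shows that $\|\mathbb P-\mathbb P^1\|\to0$.

Under $\mathbb P^1$, the law of $Z_T$ given the path up to $t_\zeta$ is

$$\mathcal N\big(\zeta^{-2}Z_{t_\zeta},\,(1-\zeta^{-4})\varepsilon^2\Sigma\big).$$

Its distance from $\mathcal N(0,\varepsilon^2\Sigma)$ is at most $C(\zeta^{-3/2}|Z_{t_\zeta}|+\zeta^{-4})$, which tends to zero in probability. Replace it by $\mathcal N(0,\varepsilon^2\Sigma)$, keeping the conditional law of the remaining path given its past and $Z_T$. Call the resulting path law $\tilde{\mathbb P}$. Then

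$$\|\mathbb P-\tilde{\mathbb P}\|\to0. \tag{9}$$

Under $\tilde{\mathbb P}$ we have $Y=M+\varepsilon b$, with $b\sim\mathcal N(0,\Sigma)$ independent of the path up to $t_\zeta$. Given $(\Gamma,Y)$, the path has law $K_{\Gamma,Y}$. So its conditional law given $Y=y$ is $\tilde{\mathcal L}_y$. The triangle inequality for the joint laws gives $\mathbb E\|\mathcal L^\star_Y-\tilde{\mathcal L}_Y\|\le2\|\mathbb P-\tilde{\mathbb P}\|\to0$. ∎

## 7 Proof of Theorem 3.3

*Step 1: convergence.* Realise $\varepsilon b$ as $\bar B_{\varepsilon^2}$, where $\bar B$ is a Brownian motion with covariance $\Sigma$, independent of $\Gamma$. As $\varepsilon\downarrow0$, the $\sigma$-fields $\sigma(M+\bar B_t:t\ge\varepsilon^2)$ increase to $\sigma(M,\bar B)$. The increments after time $\varepsilon^2$ are independent of $(\Gamma,\bar B_{\varepsilon^2})$. By martingale convergence, for bounded measurable $\psi$,

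$$\mathbb E\big[\psi(\chi)\mid M+\bar B_{\varepsilon^2}\big]\to\mathbb E[\psi(\chi)\mid M]\quad\text{in }L^1. \tag{10}$$

The path $X^\star$ has the same law as $X$, so it has its own seed and pattern $\chi^\star$. By Theorem 3.2, (9) and (10),

$$\mathbb E[\phi(\Gamma)\psi(\chi^\star)]\to\mathbb E[\phi(\Gamma)\psi(\chi')]$$

for bounded measurable $\phi$ and $\psi$. The marginal laws do not depend on $\zeta$, so $(\Gamma,\chi,\chi^\star)$ converges in law to $(\Gamma,\chi,\chi')$. Proposition 3.1, applied to $X$ and to $X^\star$, gives the first assertion.

*Step 2: the case $n<k$.* Lemma 2.2(1) shows that $\chi'=\chi$. For the rate, let $\mathcal C_\alpha$ be the set of patterns whose domains all have length at least $\alpha$. It is a finite union of compact polytopes, parametrised by the interfaces. We claim that

$$\|\chi_1-\chi_2\|_{L^1}\le C_\alpha|P_k\chi_1-P_k\chi_2| \tag{11}$$

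whenever $\chi_1,\chi_2\in\mathcal C_\alpha$ and $\chi_1$ has fewer than $k$ interfaces.

Otherwise there are convergent sequences of such pairs along which the ratio of the two sides diverges. Their limits have equal coefficients, and hence coincide by Lemma 2.2(1). Both sequences then eventually lie in one polytope. On it, the derivative of the coefficient map has the linearly independent columns $\pm2\mathbf e(\xi_i)$, which is a contradiction.

For small $\alpha$, both $\chi$ and $\chi^\star$ lie in $\mathcal C_\alpha$ with probability close to one. Since $\mathbb E\|O_T\|_{L^2}^2\le C/\zeta$, Proposition 3.1 shows that $\|X_T-\chi\|_{L^1}$ and $\|X_T^\star-\chi^\star\|_{L^1}$ are $O_{\mathbb P}(\zeta^{-1/2})$. As $P_kX_T=P_kX_T^\star$, the rate follows from (11).

*Step 3: the posterior when $n\ge k$.* Fix $\gamma^\perp$, and consider the open set of $a$ for which $\gamma=a\cdot\mathbf e+\gamma^\perp$ is regular with at least $k$ interior zeros. On this set $J(\gamma)$ is positive definite. By Lemma 2.3 and convexity, $a\mapsto M(\gamma)$ is an injective local diffeomorphism there.

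Write $\gamma(y,\gamma^\perp)$ for the function with $M(\gamma)=y$ obtained in this way, when it exists. Put $w^0(y,\gamma^\perp)=\varphi(a)/\det J(\gamma)$ in that case, and $w^0=0$ otherwise. A change of variables gives

$$\mathbb P(M\in dy,\ \Gamma^\perp\in d\gamma^\perp,\ n\ge k)=w^0(y,\gamma^\perp)\,dy\,\mu^\perp(d\gamma^\perp).$$

The event $\{n\ge k\}$ is determined by $M$. So for almost every value $y$ of $M$ on this event, $\int w^0(y,\cdot)\,d\mu^\perp$ is finite and positive. Moreover, $\nu_y$ is the law of $\operatorname{sign}\gamma(y,\gamma^\perp)$ when $\gamma^\perp$ has density proportional to $w^0(y,\cdot)$ with respect to $\mu^\perp$.

Fix such a $y$. By Lemma 2.2(1), every pattern with coefficients $y$ has at least $k$ interfaces. Since a local diffeomorphism is open, $y$ is an interior point of $\{P_kx:|x|\le1\}$.

*Step 4: the atoms.* Consider a pattern with more than $k$ interfaces, and let $\xi_1,\dots,\xi_{k+1}$ be among them. Choose $c\neq0$ with $\sum_ic_i\mathbf e(\xi_i)=0$. Then $\sum_ic_ie_{k+1}(\xi_i)\ne0$, because the matrix $(e_j(\xi_i))_{i,j\le k+1}$ is invertible. A function $\gamma$ with this pattern satisfies $\sum_ic_i\gamma^\perp(\xi_i)=0$, which is a $\mu^\perp$-null event. So the pattern is not an atom. By Lemma 2.2(2), there are at most two atoms.

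To produce two, take $\gamma^\perp=\pm e_{k+1}$. As $y$ is an interior point, $\|a\cdot\mathbf e\|_{L^1}\ge a\cdot y+c'|a|$ for some $c'>0$. Hence $\Lambda(a)-a\cdot y$ has a minimiser, and the corresponding function $\gamma_\pm$ satisfies $M(\gamma_\pm)=y$.

We have $\gamma_\pm=\sin\xi\cdot P_\pm(\cos\xi)$, where $P_\pm$ has degree $k$ and a leading coefficient of sign $\pm$. The pattern of $\gamma_\pm$ has at least $k$ interfaces, so $P_\pm$ has $k$ simple roots in $(-1,1)$. Thus $\gamma_\pm$ is regular, has exactly $k$ interior zeros, and has sign $\pm$ near $0$.

For $\gamma^\perp$ in a small $C^1$-neighbourhood of $\pm e_{k+1}$, choose $a$ so that $a\cdot\mathbf e+\gamma^\perp$ vanishes at the same $k$ points. This is an invertible linear system. The resulting function is $C^1$-close to $\gamma_\pm$, so it is regular and has the same pattern. Hence $w^0(y,\cdot)>0$ on this neighbourhood, which has positive $\mu^\perp$-measure. Both $\operatorname{sign}\gamma_+$ and $\operatorname{sign}\gamma_-$ are therefore atoms.

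Finally, $\mathbb P(\chi'=\chi\mid\Gamma)=\nu_M(\{\chi\})$, and on $\{n\ge k\}$ the pattern $\chi$ is one of the two atoms exactly when $n=k$. ∎

## 8 Proofs of the results on sampling

By Theorem 3.2, $(d\mathcal L^\star_Y/d\tilde{\mathcal L}_Y)(X)\to1$ in probability. By (9), statements in probability transfer between $\mathbb P$ and $\tilde{\mathbb P}$. We may therefore replace $\mathcal L^\star_Y$ by $\tilde{\mathcal L}_Y$ and work under $\tilde{\mathbb P}$, where $Y=M+\varepsilon b$.

### 8.1 Proof of Theorem 4.1

Fix $y$. For $\mu^\perp$-almost every $\gamma^\perp$, the set of $a$ for which $\gamma$ is regular is open and has full Lebesgue measure. On this set, $a$ is the minimiser in Algorithm 1 if and only if

$$u=a+(M(\gamma)-y)/\varepsilon.$$

By Lemma 2.3, this map from $a$ to $u$ is injective and has Jacobian $\det(I+J/\varepsilon)$. So, on the regular set, the proposal for $a$ has density

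$$\frac{\exp(-\frac14|\Sigma^{-1/2}u|^2)}{\sqrt{(4\pi)^k\det\Sigma}}\,\det(I+J/\varepsilon).$$

By (3), the corresponding density of $\tilde h(y)\mu_y$ is $\varepsilon^{-k}\varphi(a)\varphi(a-u)$. The identity $2|a|^2+2|a-u|^2=|u|^2+|2a-u|^2$, in the norm given by $\Sigma^{-1}$, shows that the quotient is $w_y$. This proves the first claim.

Under $\tilde{\mathbb P}$ we have $2a-u=a+b$. The law of $(\Gamma,b)$ does not depend on $\zeta$, and $J(\Gamma)$ has rank $n\wedge k$. Hence

$$w_Y(\Gamma)\asymp_{\mathbb P}\varepsilon^{-(k-n)_+}.$$

We show that $\tilde h(Y)$ has the same order. The first claim gives $\tilde{\mathbb E}[\tilde h(Y)/w_Y(\Gamma)]\le1$, which is the upper bound.

For the lower bound, fix $m$ and $R$. On $\{n=m,\ |b|\le R\}$, the vector $Y$ lies in a deterministic set $S$ of volume at most $C_{m,R}\,\varepsilon^{(k-m)_+}$. If $m<k$, take for $S$ the $R\varepsilon$-neighbourhood of the coefficient vectors of patterns with $m$ interfaces. These form two Lipschitz images of an $m$-dimensional simplex. If $m\ge k$, take a fixed ball. Since $\tilde h$ is the density of $Y$,

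$$\tilde{\mathbb P}\big(Y\in S,\ \tilde h(Y)\le\alpha\,\varepsilon^{-(k-m)_+}\big)\le\alpha\,C_{m,R}.$$

The laws of $n$ and $b$ are fixed, so

$$\tilde h(Y)\asymp_{\mathbb P}\varepsilon^{-(k-n)_+}. \tag{12}$$

The seed is a function of the path. Therefore $(d\tilde{\mathcal L}_Y/d\mathcal L^\diamond_Y)(X)=w_Y(\Gamma)/\tilde h(Y)\asymp_{\mathbb P}1$. ∎

### 8.2 Proof of Theorem 3.4

Let $\hat{\mathcal L}_y=\int K_{\gamma,y}\,\mu(d\gamma)$. By (3) and (12),

$$\frac{d\tilde{\mathcal L}_Y}{d\hat{\mathcal L}_Y}(X)=\frac{\varepsilon^{-k}\varphi(b)}{\tilde h(Y)}\asymp_{\mathbb P}\varepsilon^{-(n\wedge k)}.$$

It remains to show that $\log(d\hat{\mathcal L}_Y/d\mathcal L^\circ_Y)(X)=O_{\mathbb P}(1)$.

The laws $\hat{\mathcal L}_y$ and $\mathcal L^\circ_y$ belong to equations with the same noise coefficient. Their drifts differ only in the first $k$ coordinates, by the adapted process

$$\Delta_t=-\mathcal G^y_t+\mathbf 1_{\{t>t_\zeta\}}\big(D_{2\zeta}(\tau;y-M,Z_t)-\rho_t\big).$$

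For $t<T$, this process is almost surely square integrable on $[0,t]$ under both laws. By Girsanov's theorem, the logarithm of the likelihood ratio on $[0,t]$ is

$$\int_0^t\langle\Sigma^{-1/2}\Delta,d\hat W\rangle+\frac12\int_0^t|\Sigma^{-1/2}\Delta|^2\,dt', \tag{13}$$

where $\hat W$ is a $k$-dimensional Brownian motion under $\hat{\mathcal L}_y$. By martingale convergence, the ratio on $C([0,T);H)$ is the limit as $t\uparrow T$.

On $[0,T/2]$, the process $\hat W$ consists of the first $k$ coordinates of $W$. There $\Delta$ is affine in $y$, with adapted coefficients bounded by $C(1+|P_kX_t|)$. Integrating these coefficients before substituting $y=Y$ shows that this part of (13) is $O_{\mathbb P}(1)$.

On $[T/2,T)$, use (2), the identity $y-P_kX_t=(y-M)-Z_t$, and the bound $\tau^{-1}\le\zeta$ for $t\le t_\zeta$. At $y=Y$ they give

$$|\Delta_t|\le C\min(\zeta,\tau^{-1})\big(\varepsilon|b|+|Z_t|\big)+C\big(|Y|+|P_kX_t|\big)+\mathbf 1_{\{t>t_\zeta\}}|\rho_t|.$$

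Now $\int_0^\infty\min(\zeta,\tau^{-1})^2\,d\tau=2\zeta$. By Proposition 3.1, $Z_t=P_kO_t+O_{\mathbb P}(r)$ uniformly in $t$, and $\mathbb E|P_kO_t|^2\le C/\zeta$. Together with (8), this yields

$$\int_{T/2}^T|\Delta_t|^2\,dt=O_{\mathbb P}(1).$$

The density of $\tilde{\mathcal L}_y$ with respect to $\hat{\mathcal L}_y$ depends only on the path up to $T/2$. So the increments of $\hat W$ after $T/2$ are still Brownian under $\tilde{\mathcal L}_y$. The stochastic integral over $[T/2,T)$ thus has quadratic variation $O_{\mathbb P}(1)$, and is itself $O_{\mathbb P}(1)$. ∎

### 8.3 Proof of Corollary 4.2

We use two elementary bounds, in the spirit of Chatterjee and Diaconis (2018). Let $P$ be a target, $P'$ a proposal, and $\Phi=dP/dP'$.

If the output is one of $N$ independent proposals, its law is at most $NP'$. Its distance from $P$ is therefore at least $\mathbb E_P(1-N/\Phi)_+$.

If the output is selected with probability proportional to $\Phi$, Jensen's inequality shows that its density with respect to $P'$ is at least $N\Phi/(\Phi+N-1)$. Its distance from $P$ is then at most $\mathbb E_P\min(1,\Phi/N)$.

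Let $E_m=\{n\wedge k=m\}$. This event is determined by $M$. By (10) and Theorem 3.2, $\mathbb P(E_m\mid Y)-\mathbf 1_{E_m}\to0$ in probability. Parts (1) and (2) now follow by applying the two bounds conditionally on $Y$ and using Theorem 3.4.

For part (3), apply the second bound with target $\tilde{\mathcal L}_Y$ and proposal $\mathcal L^\diamond_Y$, and use Theorems 4.1 and 3.2. ∎

## 9 Discussion and future work

In the regime of Assumption 2.1, the resolution of an Allen–Cahn bridge is set by a count of interfaces. The same count, capped at $k$, is the exponent in the cost of independent guided proposals. Steering the seed removes this growth in the number of proposals.

**Fixed diffusivity and rough noise.** For fixed $\eta$, we expect the displacement of the interfaces to be of the same order as $\varepsilon$, so that the static model would need a further noise term. We have not treated this case, nor the rougher noise used in the experiments of [PMV].

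**Local moves.** Corollary 4.2 concerns independent proposals. When $n\ge k$, the limiting bridge has two distinct atoms. It would be useful to know how long a Crank–Nicolson chain takes to pass from one to the other.

## References

Bardsley, J. M., Solonen, A., Haario, H. and Laine, M. (2014). Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.* 36.

Bierkens, J., van der Meulen, F. and Schauer, M. (2020). Simulation of elliptic and hypo-elliptic conditional diffusions. *Adv. Appl. Probab.* 52.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Chen, X. (1992). Generation and propagation of interfaces in reaction-diffusion equations. *J. Differential Equations* 96.

De Masi, A., Pellegrinotti, A., Presutti, E. and Vares, M. E. (1994). Spatial patterns when phases separate in an interacting particle system. *Ann. Probab.* 22.

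Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Process. Appl.* 116.

Dunbar, O. R. A., Dunlop, M. M., Elliott, C. M., Hoang, V. H. and Stuart, A. M. (2020). Reconciling Bayesian and perimeter regularization for binary inversion. arXiv:1706.01960.

Fife, P. C. and McLeod, J. B. (1977). The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.* 65.

Funaki, T. (1995). The scaling limit for a stochastic PDE and the separation of phases. *Probab. Theory Related Fields* 102.

Hairer, M., Lê, K. and Rosati, T. (2023). The Allen–Cahn equation with generic initial datum. *Probab. Theory Related Fields* 186.

Iglesias, M. A., Lu, Y. and Stuart, A. M. (2016). A Bayesian level set method for geometric inverse problems. arXiv:1504.00313.

Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems.* American Mathematical Society.

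Liu, W. and Röckner, M. (2015). *Stochastic Partial Differential Equations: An Introduction.* Springer.

Mao, Y. (2012). Reconstruction of binary functions and shapes from incomplete frequency information. arXiv:1104.0446.

Oliver, D. S. (2017). Metropolized randomized maximum likelihood for improved sampling from multimodal distributions. *SIAM/ASA J. Uncertain. Quantif.* 5.

Pieper-Sethmacher, T., Avitabile, D. and van der Meulen, F. (2025). Guided filtering and smoothing for infinite-dimensional diffusions. arXiv:2507.06786.

[PMV] Pieper-Sethmacher, T., van der Meulen, F. and van der Vaart, A. (2025). Simulation of infinite-dimensional diffusion bridges. arXiv:2503.13177.

Schauer, M., van der Meulen, F. and van Zanten, H. (2017). Guided proposals for simulating multi-dimensional diffusion bridges. *Bernoulli* 23.
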